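\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title[Nonspreading mappings are inexact resolvents]{Nonspreading mappings are inexact resolvents, with applications to Halpern's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize nonspreading mappings as inexact resolvents of maximal monotone operators. It follows that every nonspreading self-mapping $S$ of a closed convex subset of a Hilbert space has a firmly nonexpansive companion $F$ with $\|Sx-Fx\|\le\|x-Sx\|/\sqrt2$, where the constant is optimal, and that nonspreading mappings satisfy an extension theorem of Kirszbraun type. The Halpern iterates of the averaged type mappings $(1-\delta)I+\delta S$ and $(1-\delta)I+\delta F$ differ by $O((\delta n)^{-1/2})$, and this order is optimal too. Averaging turns out to be unnecessary for Halpern's method, but necessary for the analogous comparison of Picard iterates.
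\end{abstract}
\maketitle

\section{Introduction}
Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the nearest point projection onto $C$, and $\Fix(T)$ is the fixed point set of a mapping $T$. We call $T$ nonexpansive if $\|Tx-Ty\|\le\|x-y\|$, and firmly nonexpansive if $\|Tx-Ty\|^2\le\ip{x-y}{Tx-Ty}$, for all $x,y$ in its domain. The averaged type mapping of $T$ with parameter $\delta\in(0,1]$ is
$$A_T=(1-\delta)I+\delta T.$$
The value $\delta=1$, which means no averaging, is allowed here.

Halpern's method \cite{Halpern} for $T:C\to C$, with anchor $u\in C$, is
\begin{equation}\label{halpern}
x_1\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n ,
\end{equation}
where $(\alpha_n)_{n\in\N}\subset[0,1]$ satisfies
$$\text{(C1)}\quad\lim_{n\to\infty}\alpha_n=0,\qquad\qquad\text{(C2)}\quad\sum_{n=1}^\infty\alpha_n=\infty .$$
For a nonexpansive $T$ with a fixed point, these two conditions give strong convergence once $T$ is replaced by $A_T$ with $\delta<1$. This is due to Chidume and Chidume \cite{CC} and to Suzuki \cite{Suzuki07}.

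Motivated by resolvents of maximal monotone operators, Kohsaka and Takahashi \cite{KT} introduced nonspreading mappings. In a Hilbert space they are the mappings $S$ such that
\begin{equation}\label{nonspr}
2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2
\end{equation}
for all $x,y$ in the domain. Kurokawa and Takahashi \cite{KuT} asked whether Halpern's method converges strongly for this class. Osilike and Isiogugu \cite{OI} showed that it does after averaging. Building on work of Iemoto and Takahashi \cite{IT}, Cianciaruso, Marino, Rugiano and Scardamaglia then treated the two classes in a single scheme (see also \cite{GLMR}).

\begin{thm}[\cite{CMRS}]\label{source}
Suppose that $T:C\to C$ is nonexpansive, $S:C\to C$ is nonspreading, and they have a common fixed point. Let $\delta\in(0,1)$, $u,x_1\in C$, $(\beta_n)_{n\in\N}\subset[0,1]$, and let $(\alpha_n)_{n\in\N}\subset(0,1)$ satisfy {\rm(C1)} and {\rm(C2)}. The sequence
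$$x_{n+1}=\alpha_nu+(1-\alpha_n)[\beta_nA_Tx_n+(1-\beta_n)A_Sx_n]$$
has a strong limit in $\Fix(T)$ if $\sum(1-\beta_n)<\infty$, in $\Fix(S)$ if $\sum\beta_n<\infty$, and in $\Fix(T)\cap\Fix(S)$ if $\liminf\beta_n(1-\beta_n)>0$.
\end{thm}

In \cite{CMRS} the arguments for $T$ and for $S$ run in parallel. For $T$ they use the inverse strong monotonicity of $I-T$. For $S$ they use the following inequality from \cite{IT}:
\begin{equation}\label{IT}
\begin{split}
\|(I-S)x-(I-S)y\|^2\le{}&\ip{x-y}{(I-S)x-(I-S)y}\\
&+\tfrac12\|x-Sx\|^2+\tfrac12\|y-Sy\|^2 .
\end{split}
\end{equation}
Averaging does not reduce the second case to the first, because $S$ may be discontinuous, and then so is $A_S$. This suggests a question.
\begin{quote}
\emph{Can every nonspreading mapping be regularized into a nonexpansive one with the same fixed points, comparable displacements and asymptotically the same iterates?}
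\end{quote}

In this paper we show that it can. Let $D\subset H$ be any nonempty set. We call a firmly nonexpansive $F:H\to H$ a \emph{companion} of $S:D\to H$ if
\begin{equation}\label{comp}
\|(I-S)x-(I-F)y\|^2\le\ip{x-y}{(I-S)x-(I-F)y}+\tfrac12\|x-Sx\|^2
\end{equation}
for all $x\in D$ and $y\in H$.

Theorem \ref{structure} describes all nonspreading mappings by means of self-dual convex functions. It yields a companion, the optimal estimate $\|Sx-Fx\|\le\|x-Sx\|/\sqrt2$, and a nonspreading extension of $S$ to the whole space. Theorem \ref{thmH} finds the exact order of the distance between the Halpern iterates of $A_S$ and of $A_F$. It also answers the question of \cite{KuT} without averaging. Theorem \ref{thmP} shows that the orbits of $A_S$ and $A_F$ are asymptotically equivalent when $\delta<1$, and that this fails when $\delta=1$.

The closest earlier work that we know lies in monotone operator theory. Our construction adapts Svaiter's argument \cite{Svaiter} that minimal representations of a maximal monotone operator are self-dual (see also \cite{Penot,Ghoussoub}), and it uses a theorem of Burachik and Svaiter \cite{BS}. The inexactness that appears is a borderline case of the relative error criterion of Solodov and Svaiter \cite{SS}. In \cite{Svaiter,SS} the monotone operator is given, whereas here it has to be produced from $S$. For firmly nonexpansive mappings, the extension theorem with prescribed range is due to Bauschke \cite{Bauschke}. To our knowledge, these tools have not previously been connected with nonspreading mappings.

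\section{Preliminaries}
We start with three identities, each of which is checked by expanding the squares.

\begin{lem}\label{ident}
Let $x,y,z,w\in H$, $a=x-z$, $b=y-w$ and
$$\Delta=\|z-y\|^2+\|x-w\|^2-2\|z-w\|^2.$$
Then
\begin{gather}
\Delta=2\ip{x-y}{a-b}-2\|a-b\|^2+\|a\|^2+\|b\|^2,\label{id1}\\
\Delta=\|x\|^2-\|z\|^2+\|y\|^2-\|w\|^2-2\ip{z}{b}-2\ip{w}{a},\label{id2}\\
4\ip{x-y}{a-b}-4\|a-b\|^2=\|x-y\|^2-\|(2z-x)-(2w-y)\|^2.\label{id3}
\end{gather}
In particular, \eqref{nonspr} and \eqref{IT} are equivalent.
\end{lem}

We state the next two Lemmas in a real reflexive Banach space $E$, for use in Remark \ref{banach}. Everywhere else $E=E^*=H$. For $\xi=(z,a)$ and $\eta=(w,b)$ in $E\times E^*$, put
$$[\xi,\eta]=\ip{z}{b}+\ip{w}{a}.$$
For $L:E\times E^*\to(-\infty,+\infty]$, put
$$\dom L=\{\xi:L(\xi)<\infty\},\qquad L^\#(\xi)=\sup_\eta\big([\xi,\eta]-L(\eta)\big).$$
The function $L$ is \emph{self-dual} if $L^\#=L$. It is then proper, convex and lower semicontinuous, and
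\begin{equation}\label{adm}
[\xi,\eta]\le L(\xi)+L(\eta),\qquad\forall\,\xi,\eta\in E\times E^* .
\end{equation}
Taking $\eta=\xi$ gives $L(z,a)\ge\ip{z}{a}$. Hence the following is a special case of \cite[Theorem 3.1]{BS}.

\begin{lem}[\cite{BS}]\label{BS}
If $L$ is self-dual, then $\{(w,b):L(w,b)=\ip{w}{b}\}$ is the graph of a maximal monotone operator $M_L$ from $E$ to $E^*$.
\end{lem}

By \eqref{adm}, whenever $b\in M_Lw$ we have
\begin{equation}\label{enl}
\ip{z-w}{a-b}\ge\ip{z}{a}-L(z,a),\qquad\forall\,(z,a)\in E\times E^*.
\end{equation}

We need a version of Svaiter's result \cite{Svaiter} that starts from scattered data and controls the domain.

\begin{lem}\label{minorant}
Let $K\subset E$ be closed and convex, and let $(z_i,a_i,c_i)$ be a nonempty family in $K\times E^*\times\R$ such that
$$\ip{z_i}{a_j}+\ip{z_j}{a_i}\le c_i+c_j,\qquad\forall\,i,j.$$
Then there is a self-dual $L$ with $\dom L\subset K\times E^*$ and $L(z_i,a_i)\le c_i$ for all $i$.
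\end{lem}

\begin{proof}
Call a function $E\times E^*\to(-\infty,+\infty]$ admissible if it satisfies \eqref{adm}. Let $\sigma(v)=\sup_{z\in K}\ip{z}{v}$ and
$$g(z,a)=\inf\{c_i+\sigma(a-a_i):z_i=z\},\qquad\inf\emptyset=+\infty .$$
For all $i,j$ and all $a,b\in E^*$,
$$\ip{z_i}{b}+\ip{z_j}{a}\le c_i+\sigma(a-a_i)+c_j+\sigma(b-a_j).$$
Thus $g(z,a)\ge\ip{z}{a}>-\infty$, and $g$ is admissible.

Every admissible function is at least $\frac12[\xi,\xi]$ at $\xi$, so the pointwise infimum of a chain of admissible functions never equals $-\infty$. It satisfies \eqref{adm} because any two members of the chain are comparable. By Zorn's Lemma there is a minimal admissible function $L\le g$. In particular $L(z_i,a_i)\le c_i$, and $-\infty<L^\#\le L$.

Since $[\xi,\eta]\le L(\xi)+L^\#(\eta)$ and $[\xi,\eta]\le L^\#(\xi)+L(\eta)$, the function $\frac12(L+L^\#)$ is admissible. By minimality, $L^\#=L$ on $\dom L$. If $L^\#(\xi)<\infty=L(\xi)$ for some $\xi$, then changing the value of $L$ at this one point to $\max\{L^\#(\xi),\frac12[\xi,\xi]\}$ would give a smaller admissible function. Hence $L^\#=L$ everywhere.

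Finally, let $(z,a)\in\dom L$ and fix $i$. For $v\in E^*$ and $t>0$, \eqref{adm} and $L\le g$ give
$$\ip{z}{a_i+tv}+\ip{z_i}{a}\le L(z,a)+c_i+t\sigma(v).$$
Dividing by $t$ and letting $t\to\infty$, we get $\ip{z}{v}\le\sigma(v)$ for every $v$. So $z\in K$.
\end{proof}

Next we compare the averaged type mappings of $S$ and of a companion.

\begin{prop}\label{onestep}
Let $F$ be a companion of $S:D\to H$ and let $\delta\in(0,1]$. For $x\in D$ and $y\in H$ put $a=x-Sx$ and $b=y-Fy$. Then
\begin{align}
\|A_Sx-A_Fy\|^2&\le\|x-y\|^2+\delta\|a\|^2,\label{stepa}\\
\|A_Sx-A_Fy\|^2&\le\|x-y\|^2+\delta\,\frac{2-\delta}{1-\delta}\,\|b\|^2\qquad\text{if }\delta<1,\label{stepb}\\
2\|A_Sx-A_Fy\|^2&\le\|A_Sx-y\|^2+\|x-A_Fy\|^2\qquad\text{if }\delta\ge\tfrac23.\label{mutual}
\end{align}
Moreover, for $p\in\Fix(F)$,
\begin{equation}\label{fejer}
\begin{split}
\|A_Sx-p\|^2&\le\|x-p\|^2-\delta(1-\delta)\|a\|^2,\\
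\|A_Fy-p\|^2&\le\|y-p\|^2-\delta(2-\delta)\|b\|^2 .
\end{split}
\end{equation}
\end{prop}

\begin{proof}
Since $A_Sx-A_Fy=x-y-\delta(a-b)$, inequality \eqref{comp} gives
$$\|A_Sx-A_Fy\|^2\le\|x-y\|^2+\delta\|a\|^2-\delta(2-\delta)\|a-b\|^2 .$$
This contains \eqref{stepa} and, for $y=p$, the first line of \eqref{fejer}. Together with
$$\|a\|^2\le(2-\delta)\|a-b\|^2+\frac{2-\delta}{1-\delta}\|b\|^2$$
it gives \eqref{stepb}. The second line of \eqref{fejer} follows from $\ip{y-p}{b}\ge\|b\|^2$, which holds because $I-F$ is firmly nonexpansive.

By \eqref{id1} and \eqref{comp}, the right side of \eqref{mutual} minus its left side is
\begin{align*}
&2\delta\ip{x-y}{a-b}-2\delta^2\|a-b\|^2+\delta^2\|a\|^2+\delta^2\|b\|^2\\
&\qquad\ge\delta\big[(1-\delta)\big(2\|a-b\|^2-\|a\|^2\big)+\delta\|b\|^2\big]\\
&\qquad=\delta\big[(1-\delta)\|a-2b\|^2+(3\delta-2)\|b\|^2\big],
\end{align*}
which is nonnegative for $\delta\ge\frac23$.
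\end{proof}

We close the section with three known results.

\begin{lem}[see \cite{GK}]\label{demi}
If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup v$ and $x_n-Tx_n\to0$, then $Tv=v$.
\end{lem}

\begin{lem}[\cite{Lieder}]\label{lieder}
Let $T:H\to H$ be nonexpansive, $p\in\Fix(T)$, $y_1=u$ and $y_{n+1}=\frac1{n+1}u+\frac n{n+1}Ty_n$. Then $\|y_n-Ty_n\|\le2\|u-p\|/n$ for all $n\ge1$.
\end{lem}

\begin{lem}[\cite{Xu}]\label{xu}
Let $(\alpha_n)_{n\in\N}\subset[0,1]$ satisfy {\rm(C2)}. If $d_n\ge0$, $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\sigma_n$ and $\limsup_n\sigma_n\le0$, then $d_n\to0$.
\end{lem}

\section{The Main results}

\begin{thm}\label{structure}
Let $D\subset H$ be nonempty. A mapping $S:D\to C$ is nonspreading if and only if there is a self-dual function $L$ on $H\times H$, with $\dom L\subset C\times H$, such that
\begin{equation}\label{energy}
L(Sx,x-Sx)\le\tfrac12\|x\|^2-\tfrac12\|Sx\|^2,\qquad\forall x\in D .
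\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] Every nonspreading $S:D\to C$ has a companion $F:H\to C$, namely the resolvent $F=(I+M_L)^{-1}$. Every companion satisfies
\begin{equation}\label{relerr}
\|Sx-Fx\|\le\frac1{\sqrt2}\|x-Sx\|,\qquad\forall x\in D .
\end{equation}
In particular, $\Fix(F)=\Fix(S)$ if $D=C$ and $F(H)\subset C$.
\item[(ii)] Every nonspreading $S:D\to C$ extends to a nonspreading mapping of $H$ into $C$ that is firmly nonexpansive on $H\setminus D$.
\item[(iii)] If $\dim H=\infty$, there is a nonspreading $S:H\to H$ with a fixed point such that no continuous mapping $F$ satisfies \eqref{relerr} with a smaller constant.
\end{enumerate}
\end{thm}

\begin{proof}
For $x\in D$ put $\xi_x=(Sx,x-Sx)$ and $c_x=\frac12\|x\|^2-\frac12\|Sx\|^2$. By \eqref{id2}, $S$ is nonspreading exactly when
$$[\xi_x,\xi_y]\le c_x+c_y,\qquad\forall x,y\in D.$$
If this holds, Lemma \ref{minorant} provides $L$. Conversely, \eqref{energy} and \eqref{adm} imply it.

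\smallskip\noindent\textbf{Proof of (i).}
By Lemma \ref{BS} and Minty's theorem \cite{Minty}, $F=(I+M_L)^{-1}$ is firmly nonexpansive and defined on all of $H$. By construction,
\begin{equation}\label{exact}
L(Fy,y-Fy)=\ip{Fy}{y-Fy},\qquad\forall y\in H .
\end{equation}
Since $\dom L\subset C\times H$, it follows that $Fy\in C$. We shall use the identity
\begin{equation}\label{gap}
\tfrac12\|x\|^2-\tfrac12\|z\|^2=\ip{z}{x-z}+\tfrac12\|x-z\|^2 .
\end{equation}
Let $x\in D$, $y\in H$, $a=x-Sx$ and $b=y-Fy$. Then
\begin{align*}
\ip{x-y}{a-b}-\|a-b\|^2&=\ip{Sx-Fy}{a-b}\\
\text{(by \eqref{enl})}\quad&\ge\ip{Sx}{a}-L(Sx,a)\\
\text{(by \eqref{energy} and \eqref{gap})}\quad&\ge-\tfrac12\|a\|^2 .
\end{align*}
So $F$ is a companion.

For any companion, \eqref{comp} with $y=x$ is \eqref{relerr}. The triangle inequality then gives
\begin{equation}\label{resid}
\Big(1-\frac1{\sqrt2}\Big)\|x-Sx\|\le\|x-Fx\|\le\Big(1+\frac1{\sqrt2}\Big)\|x-Sx\|,\qquad\forall x\in D.
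\end{equation}
Hence $\Fix(S)=\Fix(F)\cap D$, which equals $\Fix(F)$ when $F(H)\subset C=D$.

\smallskip\noindent\textbf{Proof of (ii).}
Define $Sy=(I+M_L)^{-1}y$ for $y\in H\setminus D$. By \eqref{exact} and \eqref{gap}, inequality \eqref{energy} now holds on all of $H$ with the same $L$. So the extended mapping is nonspreading.

\smallskip\noindent\textbf{Proof of (iii).}
Let $e_0,e_1,\dots$ be orthonormal. Put $p=-e_0$, $v_i=e_i/i$ for $i\ge1$, and
$$Sp=p,\qquad Sv_i=v_i-e_0-e_i .$$
For $x=v_i$ and $y=v_j$ with $i\ne j$, inequality \eqref{IT} reads $2\le\frac1i+\frac1j+2$. For $x=v_i$ and $y=p$ it reads $2\le1+\frac1i+1$. So $S$ is nonspreading on $\{p,v_1,v_2,\dots\}$, and we extend it to $H$ by (ii).

If $F$ is continuous at $0$, then $Fv_i\to F0$, and so $\ip{Fv_i}{e_i}\to0$. Therefore
$$\|Sv_i-Fv_i\|\ge|\ip{Sv_i-Fv_i}{e_i}|\to1,$$
while $\|v_i-Sv_i\|=\sqrt2$ for every $i$.
\end{proof}

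A pointwise estimate such as \eqref{relerr} would let the errors made along an iteration add up. By Proposition \ref{onestep}, for a companion only their squares add up. This is the source of the square root in the next Theorem.

\begin{thm}\label{thmH}
Let $S:C\to C$ be nonspreading with $\Fix(S)\ne\emptyset$, and let $F:H\to C$ be a companion of $S$. For $u\in C$ put $p=P_{\Fix(S)}u$ and $R=\|u-p\|$.
\begin{enumerate}
\item[(i)] If $(\alpha_n)_{n\in\N}\subset[0,1]$ satisfies {\rm(C1)} and {\rm(C2)}, then for every $x_1\in C$ the sequence $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ converges strongly to $p$.
\item[(ii)] Let $\delta\in(0,1]$, $x_1=y_1=u$ and
\begin{equation}\label{two}
x_{n+1}=\frac{u+nA_Sx_n}{n+1},\qquad y_{n+1}=\frac{u+nA_Fy_n}{n+1}.
\end{equation}
Then
$$\|x_n-y_n\|\le\frac{4R}{\sqrt{\delta n}},\qquad\forall n\ge1 .$$
\item[(iii)] The order in {\rm(ii)} is optimal in both $\delta$ and $n$. Precisely, let $\dim H\ge2$, $\delta\in(0,1]$ and $N\in\N$ with $\delta N\ge1$. There is a nonspreading $S:H\to H$ with a fixed point such that, whichever nonexpansive $T:H\to H$ replaces $A_F$ in \eqref{two}, some anchor $u\notin\Fix(S)$ gives
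$$\|x_{N+1}-y_{N+1}\|\ge\frac{R}{10\sqrt{\delta N}} .$$
\end{enumerate}
\end{thm}

\begin{proof}
The set $\Fix(S)=\Fix(F)$ is closed and convex because $F$ is nonexpansive. So $p$ is well defined.

\smallskip\noindent\textbf{Proof of (i).}
By \eqref{fejer} with $\delta=1$, we have $\|Sx_n-p\|\le\|x_n-p\|$. Induction gives $\|x_n-p\|\le\max\{\|x_1-p\|,R\}$. Thus $(x_n)$ and $(Sx_n)$ are bounded, and (C1) yields
\begin{equation}\label{pseudo}
x_{n+1}-Sx_n=\alpha_n(u-Sx_n)\to0 .
\end{equation}

\noindent\textbf{Step 1.} $x_n-Sx_n\to0$.

\noindent\textit{Proof of Step 1.}
(For Picard iterates, asymptotic regularity is due to Suzuki \cite{Suzuki14}.) For $k\ge0$ let
$$g(k)=\limsup_{n\to\infty}\|x_{n+k}-x_n\|^2 .$$
The function $g$ is bounded and $g(0)=0$. For $k\ge1$, \eqref{nonspr} gives
$$2\|Sx_{n+k}-Sx_n\|^2\le\|Sx_{n+k}-x_n\|^2+\|x_{n+k}-Sx_n\|^2 .$$
Taking upper limits and using \eqref{pseudo}, we find $2g(k)\le g(k+1)+g(k-1)$. So the increments of $g$ are nondecreasing, and $g(k)\ge kg(1)$ for all $k$. Hence $g(1)=0$, and \eqref{pseudo} proves the claim.

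\smallskip\noindent\textbf{Step 2.} $x_n\to p$.

\noindent\textit{Proof of Step 2.}
By Step 1 and \eqref{resid}, $x_n-Fx_n\to0$. By Lemma \ref{demi}, every weak cluster point $v$ of $(x_n)$ lies in $\Fix(F)=\Fix(S)$, and so satisfies $\ip{u-p}{v-p}\le0$. Hence $\limsup_n\ip{u-p}{x_n-p}\le0$. Since
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\ip{u-p}{x_{n+1}-p},$$
Lemma \ref{xu} applies.

\smallskip\noindent\textbf{Proof of (ii).}
The constant in \eqref{stepb} is unbounded as $\delta\to1$, so we distinguish two cases.

\smallskip\noindent\textbf{Case 1.} $\delta\le\frac23$.

Here $(2-\delta)/(1-\delta)\le4$. Lemma \ref{lieder}, applied to $A_F$, gives $\|y_n-Fy_n\|\le2R/(\delta n)$. By \eqref{stepb},
\begin{align*}
(n+1)^2\|x_{n+1}-y_{n+1}\|^2&=n^2\|A_Sx_n-A_Fy_n\|^2\\
&\le n^2\|x_n-y_n\|^2+\frac{16R^2}{\delta}.
\end{align*}
Summing, we obtain $n^2\|x_n-y_n\|^2\le16(n-1)R^2/\delta$, which suffices.

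\smallskip\noindent\textbf{Case 2.} $\delta\ge\frac23$.

We compare $x_m$ with $y_n$ for all pairs $(m,n)$, in the spirit of the two-index estimates of nonlinear semigroup theory \cite{Kobayashi}. After a translation we may assume $u=0$, so that $\|p\|=R$. For $m\ge0$ put
$$X_m=(m+1)x_{m+1},\qquad Y_m=(m+1)y_{m+1}.$$
Then $X_0=Y_0=0$ and, for $m\ge1$,
\begin{equation}\label{XY}
x_m=\frac{X_{m-1}}m,\quad A_Sx_m=\frac{X_m}m,\quad y_m=\frac{Y_{m-1}}m,\quad A_Fy_m=\frac{Y_m}m .
\end{equation}
Define $\pi_0=\rho_0=0$ and
$$\pi_m=\sum_{k=1}^m\frac{\|X_k\|^2-\|X_{k-1}\|^2}{k},\qquad\rho_m=\sum_{k=1}^m\frac{\|Y_k\|^2-\|Y_{k-1}\|^2}{k}.$$
Summation by parts gives, for $m\ge1$,
\begin{equation}\label{abel}
\pi_m=\frac{\|X_m\|^2}{m}+\sum_{k=1}^{m-1}\frac{\|X_k\|^2}{k(k+1)}\ge\frac{\|X_m\|^2}{m},\qquad\rho_m\ge\frac{\|Y_m\|^2}{m}.
\end{equation}

\noindent\textbf{Step 1.} $\|X_n-Y_n\|^2\le\pi_n+\rho_n$.

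\noindent\textit{Proof of Step 1.}
For a function $h$ of two nonnegative integers and for $m,n\ge1$, write
$$\Lambda h(m,n)=2h(m,n)-h(m-1,n)-h(m,n-1).$$
By \eqref{mutual} and \eqref{id2},
\begin{multline*}
2\ip{A_Sx_m}{y_n-A_Fy_n}+2\ip{A_Fy_n}{x_m-A_Sx_m}\\
\le\|x_m\|^2-\|A_Sx_m\|^2+\|y_n\|^2-\|A_Fy_n\|^2 .
\end{multline*}
Multiply by $-mn$ and use \eqref{XY}. With $G(m,n)=2\ip{X_m}{Y_n}$ we obtain
\begin{equation}\label{super}
\Lambda G(m,n)\ge\frac nm\big(\|X_m\|^2-\|X_{m-1}\|^2\big)+\frac mn\big(\|Y_n\|^2-\|Y_{n-1}\|^2\big).
\end{equation}
Now let
$$\Phi(m,n)=\|X_m\|^2+(n-m-1)\pi_m,\qquad\Psi(m,n)=\|Y_n\|^2+(m-n-1)\rho_n .$$
Then
\begin{align*}
\Lambda\Phi(m,n)&=\|X_m\|^2-\|X_{m-1}\|^2+(n-m)(\pi_m-\pi_{m-1})\\
&=\frac nm\big(\|X_m\|^2-\|X_{m-1}\|^2\big),
\end{align*}
and, symmetrically, $\Lambda\Psi$ is the last term of \eqref{super}. So $W=G-\Phi-\Psi$ satisfies
$$2W(m,n)\ge W(m-1,n)+W(m,n-1),\qquad\forall m,n\ge1 .$$
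By \eqref{abel},
$$W(m,0)=(m+1)\pi_m-\|X_m\|^2\ge0,\qquad W(0,n)=(n+1)\rho_n-\|Y_n\|^2\ge0 .$$
Induction on $m+n$ shows that $W\ge0$ everywhere. The claim is the inequality $W(n,n)\ge0$.

\smallskip\noindent\textbf{Step 2.} $\pi_n\le4nR^2$ and $\rho_n\le4nR^2$.

\noindent\textit{Proof of Step 2.}
By \eqref{fejer} and \eqref{XY}, $\|X_k-kp\|\le\|X_{k-1}-kp\|$, that is,
$$\frac{\|X_k\|^2-\|X_{k-1}\|^2}{k}\le2\ip{X_k-X_{k-1}}{p}.$$
Summing and using \eqref{abel}, we get $\pi_n\le2R\|X_n\|\le2R\sqrt{n\pi_n}$. This proves the first bound, and the second is obtained in the same way.

\smallskip
The two Steps give $\|x_{n+1}-y_{n+1}\|^2\le8nR^2/(n+1)^2\le8R^2/(n+1)$, which completes Case 2.

\smallskip\noindent\textbf{Proof of (iii).}
Identify a plane in $H$ with $\R^2$. Put $t=\delta N\ge1$, $\varepsilon=1/(3\sqrt t)$ and
$$Q=[-t/2,0]\times[-\varepsilon t,\varepsilon t],\qquad q=(-3t/2,0).$$
Define $Sq=q$ and, for $x=(x',x'')\in Q$,
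$$x-Sx=\begin{cases}(1,-\varepsilon)&\text{if }x''\ge0,\\(1,\varepsilon)&\text{if }x''<0.\end{cases}$$
With $a=x-Sx$ and $b=y-Sy$, we check \eqref{IT} in the form
$$\ip{x-y}{a-b}\ge\|a-b\|^2-\tfrac12\|a\|^2-\tfrac12\|b\|^2 .$$
It is trivial if $a=b$. If $x,y\in Q$ and $a\ne b$, the left side is at least $-4\varepsilon^2t=-\frac49$, and the right side is $3\varepsilon^2-1\le-\frac23$. If $x\in Q$ and $y=q$, the left side is at least $t-\varepsilon^2t\ge\frac89$, and the right side is $\frac12(1+\varepsilon^2)\le\frac59$. So $S$ is nonspreading on $Q\cup\{q\}$. Extend it to $H$ by Theorem \ref{structure}(ii).

Take the anchors $u^\pm=(0,\pm\varepsilon t/2)$, and denote the corresponding iterates by $x_n^\pm$ and $y_n^\pm$. By induction,
$$x^\pm_{n+1}=u^\pm-\frac{\delta n}{2}(1,\mp\varepsilon)\in Q,\qquad0\le n\le N.$$
Hence $\|x^+_{N+1}-x^-_{N+1}\|=2\varepsilon t$. Since $T$ is nonexpansive, $\|y^+_n-y^-_n\|\le\|u^+-u^-\|=\varepsilon t$ for all $n$. So for one of the two anchors
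$$\|x_{N+1}-y_{N+1}\|\ge\frac{\varepsilon t}{2}=\frac{\sqrt t}{6}.$$
For both anchors $R\le\|u^\pm-q\|\le\frac32t+\frac16\sqrt t\le\frac53t$, and the conclusion follows.
\end{proof}

Without the anchor, averaging becomes essential. Part (i) below says that the orbits of each of $A_S$ and $A_F$ are almost-orbits of the other, a notion that goes back to Miyadera and Kobayasi \cite{MK}.

\begin{thm}\label{thmP}
\leavevmode
\begin{enumerate}
\item[(i)] Let $S$ and $F$ be as in Theorem \ref{thmH}, and let $\delta\in(0,1)$. For every $x\in C$,
\begin{equation}\label{almost}
\begin{split}
&\lim_{n\to\infty}\ \sup_{k\ge0}\|A_S^{n+k}x-A_F^kA_S^nx\|=0,\\
&\lim_{n\to\infty}\ \sup_{k\ge0}\|A_F^{n+k}x-A_S^kA_F^nx\|=0 .
\end{split}
\end{equation}
Consequently, $(A_S^nx)_{n\in\N}$ converges strongly for every $x\in C$ if and only if $(A_F^nx)_{n\in\N}$ converges strongly for every $x\in C$.
\item[(ii)] This fails for $\delta=1$. On $\ell^2$, with $x=(x_0,x_1,\dots)$, let
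\begin{gather*}
Sx=\Big(r(x),\frac{x_0+x_1}2,\frac{x_1+x_2}2,\dots\Big),\\
r(x)=\Big(\frac12x_0^2+\frac14\sum_{i\ge0}(x_i-x_{i+1})^2\Big)^{1/2}.
\end{gather*}
Then $S$ is Lipschitz and nonspreading, and it has a linear companion $F$. For every $x$ we have $F^nx\to0$, and $A_S^nx\to0$ whenever $\delta\in(0,1)$. However, $(S^nx)_{n\in\N}$ converges strongly only for $x=0$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Proof of (i).}
Put $a_j=(I-S)A_S^jx$ and $b_j=(I-F)A_F^jx$. By \eqref{fejer}, the series $\sum\|a_j\|^2$ and $\sum\|b_j\|^2$ converge. Iterating \eqref{stepa} and \eqref{stepb}, we get for all $k$
\begin{align*}
\|A_S^{n+k}x-A_F^kA_S^nx\|^2&\le\delta\sum_{j\ge n}\|a_j\|^2,\\
\|A_F^{n+k}x-A_S^kA_F^nx\|^2&\le\delta\,\frac{2-\delta}{1-\delta}\sum_{j\ge n}\|b_j\|^2 .
\end{align*}
This proves \eqref{almost}.

Suppose that all orbits of $A_F$ in $C$ converge, and let $\varepsilon_n$ be the first supremum in \eqref{almost}. Since $(A_F^kA_S^nx)_{k\in\N}$ is a Cauchy sequence,
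$$\limsup_{k,l\to\infty}\|A_S^kx-A_S^lx\|\le2\varepsilon_n,\qquad\forall n .$$
So $(A_S^kx)_{k\in\N}$ converges. The converse follows in the same way from the second limit.

\smallskip\noindent\textbf{Proof of (ii).}
The function $r$ is a continuous seminorm, so $S$ is Lipschitz. Also
$$\|Sx\|^2=\frac12x_0^2+\frac12\sum_{i\ge0}(x_i^2+x_{i+1}^2)=\|x\|^2 .$$
Let $Vx=(0,x_0,x_1,\dots)$ and $e_0=(1,0,0,\dots)$. The mapping $F=\frac12(I+V)$ is firmly nonexpansive. With $s(x)=r(x)-\frac12x_0\ge0$ we have
$$2Sx-x=Vx+2s(x)e_0,\qquad 2Fy-y=Vy .$$
Since $V$ is an isometry with range orthogonal to $e_0$, the parallelogram law
$$\|2Sx-x\|^2+\|x\|^2=2\|Sx\|^2+2\|x-Sx\|^2$$
gives $s(x)^2=\frac12\|x-Sx\|^2$.

Let $a=x-Sx$. For $b=y-Sy$, identity \eqref{id3} and $s\ge0$ yield
$$\ip{x-y}{a-b}-\|a-b\|^2=-\big(s(x)-s(y)\big)^2\ge-\tfrac12\|a\|^2-\tfrac12\|b\|^2 .$$
So $S$ is nonspreading. For $b=y-Fy$, the same identity yields
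$$\ip{x-y}{a-b}-\|a-b\|^2=-s(x)^2=-\tfrac12\|a\|^2 .$$
So $F$ is a companion, and $\Fix(S)=\Fix(V)=\{0\}$. A strong limit of $(S^nx)_{n\in\N}$ would be a fixed point of norm $\|x\|$, which forces $x=0$.

Finally, let $\delta\in(0,1]$. By \eqref{fejer}, $A_F^n(I-F)y=(I-F)A_F^ny\to0$ for every $y$. The range of $I-F$ is dense, because $\ker(I-V^*)=\{0\}$. Since $\|A_F\|\le1$, we conclude that $A_F^nx\to0$ for every $x$. For $\delta<1$, the first limit in \eqref{almost} then gives $A_S^nx\to0$.
\end{proof}

\begin{rem}
By \eqref{gap}, condition \eqref{energy} says that the gap $L(z,a)-\ip{z}{a}$ is at most $\frac12\|x-Sx\|^2$ at $(z,a)=(Sx,x-Sx)$. The resolvent is the mapping for which this gap is zero. In the terminology of \cite{SS}, this is a relative error with tolerance $\sigma=1$, whereas $\sigma<1$ is assumed there.

The characterization also produces examples. If $f$ is proper, convex and lower semicontinuous, then $L(z,a)=f(z)+f^*(a)$ is self-dual. Hence every choice of approximate proximal points with
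$$x-Sx\in\partial_{\varepsilon(x)}f(Sx),\qquad\varepsilon(x)=\tfrac12\|x-Sx\|^2,$$
defines a nonspreading mapping. Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential.

In the other direction, Theorem \ref{structure}(i) and \eqref{resid} reduce the basic Hilbert space results of \cite{KT,IT} to their nonexpansive counterparts. This applies to the existence of a fixed point when $C$ is bounded, to the convexity of $\Fix(S)$, and to the demiclosedness of $I-S$ at $0$.
\end{rem}

\begin{rem}
The same construction applies to wider classes. Write $a_x=x-Sx$ and suppose that, for some $k<1$ and $\mu\ge0$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|a_x-a_y\|^2+2\mu\ip{a_x}{a_y},\qquad\forall x,y\in D .$$
For $\mu=1$ and $k\in[0,1)$ these are the $k$-strictly pseudononspreading mappings of \cite{OI}. Put
$$\tau=\tfrac12(1-k+\mu),\qquad z_x=x-\tau a_x,\qquad c_x=\ip{z_x}{a_x}+\tfrac\mu2\|a_x\|^2 .$$
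The hypothesis becomes $\ip{z_x}{a_y}+\ip{z_y}{a_x}\le c_x+c_y$, so Lemma \ref{minorant} with $K=H$ gives a self-dual $L$. The Yosida approximation $B=\tau^{-1}\big(I-(I+\tau M_L)^{-1}\big)$ is $\tau$-inverse strongly monotone on $H$. Applying \eqref{enl} to $(z_x,a_x)$ and $(x-\tau Bx,Bx)$, we get
$$\|(I-S)x-Bx\|\le\sqrt{\frac{\mu}{1-k+\mu}}\;\|x-Sx\|,\qquad\forall x\in D,$$
and the constant is less than $1$.
\end{rem}

\begin{rem}\label{banach}
The characterization and the extension theorem hold in the original setting of \cite{KT}. Let $E$ be reflexive, smooth and strictly convex, with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\ip{x}{Jy}+\|y\|^2$. Let $D\subset E$ be nonempty and let $K\subset E$ be closed and convex. A mapping $S:D\to K$ is nonspreading if
$$\phi(Sx,Sy)+\phi(Sy,Sx)\le\phi(Sx,y)+\phi(Sy,x),\qquad\forall x,y\in D.$$
After expansion this is again $[\xi_x,\xi_y]\le c_x+c_y$, now with $\xi_x=(Sx,Jx-JSx)$ and $c_x=\frac12\|x\|^2-\frac12\|Sx\|^2$. By Lemma \ref{minorant} and \eqref{adm}, it holds exactly when $L(\xi_x)\le c_x$ on $D$ for some self-dual $L$ with $\dom L\subset K\times E^*$.

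By Lemma \ref{BS} and \cite{Rockafellar}, the resolvent $F=(J+M_L)^{-1}J$ is defined on all of $E$, and its values lie in $K$. Identity \eqref{gap} becomes
$$\tfrac12\|x\|^2-\tfrac12\|z\|^2=\ip{z}{Jx-Jz}+\tfrac12\phi(z,x).$$
As before, setting $S=F$ on $E\setminus D$ gives a nonspreading extension $E\to K$. Moreover, \eqref{enl} applied to $\xi_x$ and $(Fx,Jx-JFx)$ gives
$$\phi(Sx,Fx)+\phi(Fx,Sx)\le\phi(Sx,x),\qquad\forall x\in D .$$
Since $\phi$ is nonnegative and vanishes only on the diagonal, $\Fix(S)=\Fix(F)\cap D$.
\end{rem}

\end{document}
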